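\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{O_f^{\mathrm{comp}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Finding Stationary Points by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang, Zhang, Tao, Zhang, and Li (2026) states that $\widetilde O(n^2/\epsilon^{1.5})$ comparisons of function values suffice to visit an $\epsilon$-second-order stationary point of a function $f\colon\R^n\to\R$ with Lipschitz gradient and Hessian. We give a short, self-contained proof based on Taylor's theorem and bisection, with a deterministic algorithm. In a basis that begins with the gradient direction, all Hessian entries but one can be read off, up to a common positive factor, from $n$ nearby gradient directions. The last entry is given by the length of one chord of the level set, unless a gradient step already makes enough progress. The $\widetilde O(n/\epsilon^{1.5})$ quantum bound follows as a corollary.
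\end{abstract}

\section{Introduction}

Let $f\colon\R^n\to\R$ be a possibly non-convex function with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and let $x_0$ satisfy $f(x_0)-\inf f\le\Delta$. We make these assumptions throughout. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla f(x)\|\le\epsilon$, and \emph{$\epsilon$-second-order stationary} if
\[
\|\nabla f(x)\|\le\epsilon
\qquad\text{and}\qquad
\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_2\epsilon}.
\]
With exact gradients and Hessians, $O(\Delta\sqrt{L_2}/\epsilon^{1.5})$ iterations reach such a point~\cite{NP}, and no better dimension-free rate is possible under a Lipschitz Hessian assumption~\cite{CDHS}.

Here the only access to $f$ is a comparison oracle
\[
\Oc(x,y)=\begin{cases}1,& f(x)\ge f(y),\\ -1,& f(x)\le f(y),\end{cases}
\]
which may answer ties arbitrarily. For convex objectives, this kind of feedback has been combined with line searches by Jamieson et al.~\cite{JNR}, with the ellipsoid method by Karabag et al.~\cite{KNT}, and with acceleration by Richt\'arik and Mahran~\cite{RM}. Scheinberg and Xiong~\cite{SX} study it through the geometry of level sets. Zhang and Li~\cite{ZL} and Tao et al.~\cite{Tao} estimate a gradient direction with $\widetilde O(n)$ comparisons.

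For non-convex objectives, the three-point method of Bergou et al.~\cite{BGR} visits an $\epsilon$-stationary point with $O(n/\epsilon^2)$ comparisons. The closest work to ours is that of Wang et al.~\cite{Wang}, whose main theorem gives the bound $\widetilde O(\Delta\sqrt{L_2}\,n^2/\epsilon^{1.5})$ with success probability $2/3$.\footnote{The notation $\widetilde O$ suppresses powers of logarithms of the parameters. In iteration and query bounds, $\Delta\sqrt{L_2}/\epsilon^{1.5}$ is rounded up to a positive integer.} Their argument estimates directions of Hessian--vector products, recovers the relative lengths of the Hessian's columns, and estimates the ratio of the Hessian norm to the gradient norm using the Davis--Kahan theorem. It then splits into cases by the rank, the definiteness, and the leading eigenvector of the Hessian.

\paragraph{Our results.}
We prove their theorem with a different algorithm that needs none of these steps.

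\begin{theorem}[Informal]\label{thm:informal}
A deterministic algorithm makes $\widetilde O(\Delta\sqrt{L_2}\,n^2/\epsilon^{1.5})$ queries to $\Oc$ and lists $O(\Delta\sqrt{L_2}/\epsilon^{1.5})$ of the queried points, at least one of which is $\epsilon$-second-order stationary.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It has the query bound, the list length, and the second-order guarantee of \cite[Theorems 1 and 8]{Wang}, and it never fails. Its proof assumes only calculus and linear algebra. Substituting two known quantum subroutines also recovers \cite[Theorem 2]{Wang}.

\begin{theorem}[Informal]\label{thm:qinformal}
If comparisons can be made in superposition, $\widetilde O(\Delta\sqrt{L_2}\,n/\epsilon^{1.5})$ queries produce such a list with probability at least $2/3$.
\end{theorem}

We do not recover the intermediate claim \cite[Theorem 6]{Wang} that comparisons determine $\nabla^2f/\|\nabla^2f\|$ to arbitrary accuracy. Appendix~\ref{app:example} shows that this claim cannot hold as stated.

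\paragraph{Techniques.}
We keep the overall plan of~\cite{Wang}: build a quadratic model up to scale from gradient directions, and take the better of a trust-region step and a normalized gradient step. Rescale so that the Hessian is $1$-Lipschitz and the trust region is the unit ball. Model errors of constant size are then harmless. Let $g$ and $H$ be the gradient and Hessian at a point $z$, and put $c=\|g\|$ and $u=g/c$. The trust-region step depends only on $u$ and $H/c$, and three observations let us compute it.

First, the Jacobian of $\nabla f/\|\nabla f\|$ at $z$ is $(I-uu^\top)H/c$. This is the classical formula behind the shape operator of a level set. In an orthonormal basis starting with $u$, it gives rows $2,\dots,n$ of $H/c$. By symmetry, only $H_{11}/c$ is missing.

Second, $f(z-tu)-f(z)\approx-ct+H_{11}t^2/2$. So either the step $-u$ makes progress, or the descent ray returns to about the level $f(z)$ at $t\approx 2c/H_{11}$, and bisection finds this chord. This measures $H_{11}$ only to constant accuracy, but an error in a single entry costs no factor of $n$ in spectral norm.

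Third, these estimates need $c$ to be at least inverse polynomial. We take $z$ to be the midpoint of the highest and lowest points in a small set around the iterate. If the gradient at $z$ is tiny, then $f$ is almost constant on the set, so $z$ is already second-order stationary.

To our knowledge, the last two observations have not been used for this problem. The outer analysis is an inexact form of Ye's fixed-radius trust-region argument, presented in \cite[Section 2.5]{CLR}.

\paragraph{Open questions.}
Two questions raised in~\cite{Wang} are not settled here: whether the factor $n^2$ is necessary, and whether Hessian estimates can be reused across iterations in the comparison model.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,\dots,e_n$ for the standard basis. As in~\cite{Wang}, the positive parameters $L_1,L_2,\Delta,\epsilon$ are known, and only oracle queries are counted.

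\paragraph{Rescaling.}
Put $r=\frac1{30}\sqrt{\epsilon/L_2}$ and $\bar f(y)=f(ry)/(L_2r^3)$. A comparison for $\bar f$ is one comparison for $f$. The Hessian of $\bar f$ is $1$-Lipschitz, and its other two parameters are
\[
\bar L_1=\frac{30L_1}{\sqrt{L_2\epsilon}},\qquad
\bar\Delta=\frac{30^3\Delta\sqrt{L_2}}{\epsilon^{1.5}}.
\]
Call $y$ \emph{good} if $\|\nabla\bar f(y)\|\le30$ and $\lambda_{\min}(\nabla^2\bar f(y))\ge-30$. Then $ry$ is $\epsilon$-second-order stationary for $f$, because $30L_2r^2\le\epsilon$ and $30L_2r=\sqrt{L_2\epsilon}$.

\emph{From now on, $f$ means $\bar f$ and $x_0$ means $x_0/r$.} Taylor's theorem, with $g=\nabla f(z)$ and $H=\nabla^2f(z)$, gives
\begin{equation}\label{eq:taylor}
\Big|f(z+p)-f(z)-\inner gp-\tfrac12p^\top Hp\Big|\le\tfrac16\|p\|^3,
\qquad
\|\nabla f(z+p)-g-Hp\|\le\tfrac12\|p\|^2.
\end{equation}
We set all precisions in terms of the single number
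\[
M=20n+2\bar L_1+\bar\Delta.
\]
Clearly $\|\nabla^2f\|\le M$ everywhere. A gradient step from $x$ with step size $1/\bar L_1$ lowers $f$ by at least $\|\nabla f(x)\|^2/(2\bar L_1)$. So $f(x)\le f(x_0)$ implies $\|\nabla f(x)\|\le(2\bar L_1\bar\Delta)^{1/2}\le\bar L_1+\bar\Delta$, and hence
\begin{equation}\label{eq:grad}
\|\nabla f(y)\|\le M\qquad\text{whenever } f(x)\le f(x_0)\text{ and }\|y-x\|\le1.
\end{equation}

\paragraph{Bisection and gradient direction estimation.}
We use two known primitives, both proved in Appendix~\ref{app:aux}. The second is due to Zhang and Li~\cite{ZL}; see also~\cite{Tao,RM}.

\begin{lemma}[Bisection]\label{lem:bisect}
Let $\theta\in\R$ and $a>0$ be unknown, let $\tau\ge0$, and let $[\alpha,\beta]$ be a known interval with $a\alpha-\tau\le\theta\le a\beta+\tau$. Suppose that for each $s\in[\alpha,\beta]$, one query returns the sign of a number within $\tau$ of $\theta-as$, where zero may have either sign. Then $k$ bisection steps find $s$ with
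\[
|\theta-as|\le\tau+2^{-k}a(\beta-\alpha).
\]
\end{lemma}

\begin{lemma}[Gradient direction]\label{lem:dir}
For $\delta\in(0,1]$ and $\gamma>0$, there is a deterministic routine $\mathtt{Direction}(y,\delta,\gamma)$ that makes $O(n\log(2n/\delta))$ queries and returns a unit vector. If $\|\nabla f(y)\|\ge\gamma$, this vector is within $\delta$ of $\nabla f(y)/\|\nabla f(y)\|$.
\end{lemma}

\section{Quadratic Model Estimation by Comparisons}\label{sec:model}

Algorithm~\ref{alg:model} either finds a descent step or recovers the gradient and Hessian up to a common positive factor. It does not need to know which of the two has happened.

\begin{algorithm}[ht]
\caption{$\mathtt{Model}(z)$}\label{alg:model}
\DontPrintSemicolon
Set $h\gets M^{-5}$, $\gamma\gets M^{-2}/2$, and $u\gets\mathtt{Direction}(z,h^2,\gamma)$.\;
Extend $u_1=u$ to an orthonormal basis $u_1,\dots,u_n$.\;
Set $v_j\gets\mathtt{Direction}(z+hu_j,h^2,\gamma)$ for $j=1,\dots,n$.\;
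Set $A_{ij}=A_{ji}\gets\inner{u_i}{v_j}/h$ for $2\le i\le n$ and $1\le j\le i$.\;
Obtain $A_{11}$ by $\lceil4\log_2M\rceil$ bisection steps on $s\in[2,M^3]$, with query $\Oc(z-2u/s,\,z)$.\;
\Return $u$ and $A=\sum_{i,j}A_{ij}u_iu_j^\top$.\;
\end{algorithm}

\begin{theorem}\label{thm:model}
Algorithm~\ref{alg:model} makes $O(n^2\log M)$ queries. Let $g=\nabla f(z)$, $H=\nabla^2f(z)$, and $c=\|g\|$. If $M^{-2}\le c\le M$, then $f(z-u)\le f(z)-3$ or
\begin{equation}\label{eq:accurate}
\|g-cu\|\le1\qquad\text{and}\qquad\|H-cA\|\le9.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dir} gives the query bound and $\|g-cu\|\le Mh^2\le1$. Write $H_{ij}=u_i^\top Hu_j$.

\emph{All entries but one.} Let $c_j=\|\nabla f(z+hu_j)\|$. Since $|c_j-c|\le Mh\le c/2$, we have $\gamma\le c_j\le2M$. By Lemma~\ref{lem:dir}, $c_jv_j$ is within $2Mh^2$ of $\nabla f(z+hu_j)$. Thus \eqref{eq:taylor} gives
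\[
\|c_jv_j-cu-hHu_j\|\le4Mh^2.
\]
For $i\ge\max\{2,j\}$, take the inner product with $u_i$, which removes $cu$, and divide by $h$. This gives $|c_jA_{ij}-H_{ij}|\le4Mh$. In particular $|A_{ij}|\le2M/\gamma=4M^3$, so
\[
|cA_{ij}-H_{ij}|\le4Mh+|c-c_j|\,|A_{ij}|\le8M^4h\le1/n.
\]
By symmetry this holds for all $(i,j)\ne(1,1)$. These entries together contribute at most $1$ to $\|H-cA\|$.

\emph{The last entry.} For $s\in[2,M^3]$, apply \eqref{eq:taylor} with $p=-2u/s$ and multiply by $s^2/2$. Since $|\inner gu-c|\le Mh^2$,
\begin{equation}\label{eq:chord}
\Big|\frac{s^2}{2}\big(f(z-2u/s)-f(z)\big)-(H_{11}-cs)\Big|\le\frac2{3s}+sMh^2\le1.
\end{equation}
Suppose that $f(z-u)>f(z)-3$. Then \eqref{eq:chord} at $s=2$ gives $H_{11}\ge2c-7$. Also $H_{11}\le M\le cM^3$. So Lemma~\ref{lem:bisect} applies with $\theta=H_{11}$, $a=c$, and $\tau=7$, and yields
\[
|H_{11}-cA_{11}|\le7+M^{-4}\cdot cM^3\le8.
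\]
Adding the two contributions proves \eqref{eq:accurate}.
\end{proof}

\section{Avoiding Small Gradients by Comparisons}\label{sec:mid}

Algorithm~\ref{alg:mid} supplies the lower bound on the gradient that Theorem~\ref{thm:model} requires. Its sample set is a standard one for quadratic interpolation~\cite{CSV}.

\begin{algorithm}[ht]
\caption{$\mathtt{Midpoint}(x)$}\label{alg:mid}
\DontPrintSemicolon
Set $\sigma\gets1/M$ and $S\gets\{x+\sigma(e_i+e_j):0\le i\le j\le n\}$, where $e_0=0$.\;
Find a maximizer $y_+$ and a minimizer $y_-$ of $f$ on $S$ by comparisons.\;
\Return $z=(y_++y_-)/2$.\;
\end{algorithm}

\begin{lemma}\label{lem:mid}
Algorithm~\ref{alg:mid} makes $O(n^2)$ queries, and $\|z-x\|\le2/M$. If $\|\nabla f(z)\|<M^{-2}$, then $z$ is good.
\end{lemma}

\begin{proof}
The first two claims are immediate. The set $S$ has diameter at most $\sqrt8\,\sigma<3\sigma$, so $y_\pm=z\pm w$ with $\|w\|\le3\sigma/2$. Suppose that $\|\nabla f(z)\|<\sigma^2$. Apply \eqref{eq:taylor} with $p=\pm w$ and subtract. The quadratic terms cancel, leaving
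\[
\max_Sf-\min_Sf\le2\inner{\nabla f(z)}{w}+\tfrac13\|w\|^3\le5\sigma^3.
\]
Hence for all $1\le i,j\le n$, the second difference
\[
f(x+\sigma e_i+\sigma e_j)-f(x+\sigma e_i)-f(x+\sigma e_j)+f(x)
=\int_0^\sigma\!\!\int_0^\sigma\partial_i\partial_jf(x+se_i+te_j)\,ds\,dt
\]
has absolute value at most $10\sigma^3$. The points $x+se_i+te_j$ lie in the convex hull of $S$, so the integrand is within $3\sigma$ of $\partial_i\partial_jf(z)$. Therefore $|\partial_i\partial_jf(z)|\le13\sigma$ and $\|\nabla^2f(z)\|\le13n\sigma\le1$. Thus $z$ is good.
\end{proof}

\section{Finding Stationary Points}\label{sec:main}

Algorithm~\ref{alg:main} calls each of the two routines once per iteration.

\begin{algorithm}[ht]
\caption{Trust-region method by comparisons}\label{alg:main}
\DontPrintSemicolon
Set $T\gets\lfloor\bar\Delta\rfloor+1$.\;
\For{$t=0,\dots,T-1$}{
$z_t\gets\mathtt{Midpoint}(x_t)$ and $(u,A)\gets\mathtt{Model}(z_t)$.\;
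Let $p_t$ minimize $\inner up+\frac12p^\top Ap$ over $\|p\|\le1$.\;
Let $x_{t+1}$ minimize $f$ on $\{x_t,\ z_t-u,\ z_t+p_t\}$, using two comparisons.\;
}
\Return the points $z_t$ and $z_t+p_t$ for $0\le t<T$.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} makes $O(Tn^2\log M)$ queries and returns $2T$ queried points, where
\[
T=\Big\lfloor\frac{30^3\Delta\sqrt{L_2}}{\epsilon^{1.5}}\Big\rfloor+1,
\qquad
M=O\Big(n+\frac{L_1}{\sqrt{L_2\epsilon}}+T\Big).
\]
At least one returned point is good. Multiplied by $r$, it is an $\epsilon$-second-order stationary point of the original function.
\end{theorem}

\subsection{Descent of the trust-region candidate}

\begin{lemma}\label{lem:tr}
Let $A$ be symmetric, and suppose that \eqref{eq:accurate} holds at $z$ for some $c>0$. Let $p$ minimize $\inner up+\frac12p^\top Ap$ over the unit ball. Then $f(z+p)\le f(z)-3$ or $z+p$ is good.
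\end{lemma}

\begin{proof}
The point $p$ also minimizes $m(w)=c\inner uw+\frac c2w^\top Aw$ over the ball. Let $D=-m(p)\ge0$. For every unit vector $w$,
\[
c\,w^\top Aw=m(w)+m(-w)\ge-2D.
\]
Next we show that $\|\nabla m(p)\|\le2D$. If $\|p\|<1$, then $\nabla m(p)=0$. If $\|p\|=1$, then $\nabla m(p)=-\mu p$ for some $\mu\ge0$. Since $m(p)\le m(-p)$ gives $\inner up\le0$, we get
\[
-2D=c\inner up+\inner{\nabla m(p)}{p}\le-\mu,
\]
as required. Now \eqref{eq:taylor}, \eqref{eq:accurate}, and the Lipschitz bound on the Hessian give
\begin{align*}
f(z+p)-f(z)&\le-D+1+\tfrac92+\tfrac16,\\
\|\nabla f(z+p)\|&\le2D+1+9+\tfrac12,\\
\lambda_{\min}(\nabla^2f(z+p))&\ge-2D-9-1.
\end{align*}
If $D\ge9$, the first line gives a decrease of at least $3$. If $D<9$, the other two show that $z+p$ is good.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each iteration makes $O(n^2\log M)$ queries, and both $z_t$ and $z_t+p_t$ occur in them. Suppose that no returned point is good.

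By construction $f(x_t)\le f(x_0)$. So Lemma~\ref{lem:mid} and \eqref{eq:grad} give
\[
M^{-2}\le\|\nabla f(z_t)\|\le M
\qquad\text{and}\qquad
f(z_t)\le f(x_t)+2.
\]
By Theorem~\ref{thm:model} and Lemma~\ref{lem:tr}, one of $z_t-u$ and $z_t+p_t$ has value at most $f(z_t)-3$. Thus $f(x_{t+1})\le f(x_t)-1$ for every $t$. It follows that $f(x_0)-f(x_T)\ge T>\bar\Delta$, a contradiction.
\end{proof}

\subsection{The quantum algorithm}

The quantum comparison oracle maps $|x\rangle|y\rangle|b\rangle$ to $|x\rangle|y\rangle|b\oplus\mathbf 1\{f(x)>f(y)\}\rangle$. On basis states it answers classical comparisons. Theorem~\ref{thm:qinformal} uses two known results.
\begin{itemize}
\item[(a)] Tao et al.~\cite{Tao}, in the form quoted as Theorem 4 of~\cite{Wang}: if $f$ has Lipschitz gradient and $\|\nabla f(y)\|\ge\gamma$ for a known $\gamma>0$, then $O(\log(n/\delta))$ quantum queries give a unit vector within $\delta$ of $\nabla f(y)/\|\nabla f(y)\|$ with probability at least $8/15-2\delta$.
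\item[(b)] D\"urr and H\o yer~\cite{DH}: the least of $N$ strictly ordered items can be found with $O(\sqrt N)$ quantum comparisons and probability at least $1/2$.
\end{itemize}

\begin{corollary}
A quantum algorithm makes $O(Tn\log^2M)$ queries and returns $2T$ points, one of which is good with probability at least $2/3$.
\end{corollary}

\begin{proof}
Implement each call to $\mathtt{Direction}$ by $O(\log M)$ independent runs of (a) with $\delta=h^2/3$. Return an output that is within $2\delta$ of more than half of the outputs, or any output if none qualifies. When the gradient has norm at least $\gamma$, each run succeeds with probability at least $0.53$. By Hoeffding's inequality, more than half succeed except with probability $M^{-3}$. In that event every successful output qualifies, and every qualifying output has error at most $3\delta=h^2$.

In $\mathtt{Midpoint}$, break ties by index and find each of $y_\pm$ as the best of $O(\log M)$ runs of (b). Since $|S|=O(n^2)$, each search takes $O(n\log M)$ queries and fails with probability at most $M^{-3}$.

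An iteration now costs $O(n\log^2M)$ queries. There are $T(n+3)\le M^2$ amplified calls in total, so all succeed with probability at least $1-1/M\ge2/3$. The proof of Theorem~\ref{thm:main} then applies unchanged.
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Bisection}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
Query the midpoint $s$ of $[\alpha,\beta]$. The answer $1$ implies $\theta\ge as-\tau$, and we replace $\alpha$ by $s$. The answer $-1$ implies $\theta\le as+\tau$, and we replace $\beta$ by $s$. Each step halves the interval and preserves $a\alpha-\tau\le\theta\le a\beta+\tau$. After $k$ steps, return any point of the interval.
\end{proof}

\subsection{Gradient direction estimation}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Let $g=\nabla f(y)$, $\tau=\gamma\delta/(4\sqrt n)$, and $\eta=\tau/M$. The routine first finds $v\in\{\pm e_1,\dots,\pm e_n\}$ maximizing $f(y+\eta v)$. For each $i$, it obtains $b_i$ by $\lceil\log_2(8\sqrt n/\delta)\rceil$ bisection steps on $s\in[-1,1]$, with query $\Oc(y+\eta e_i,\,y+\eta sv)$. It returns $b/\|b\|$, or $e_1$ if $b=0$. The query bound is clear.

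Suppose that $\|g\|\ge\gamma$. Since $\|\nabla^2f\|\le M$, all $w,w'$ in the unit ball satisfy
\[
\Big|\frac{f(y+\eta w)-f(y+\eta w')}{\eta}-\inner{g}{w-w'}\Big|\le\tau.
\]
By the choice of $v$, the number $a=\inner gv$ is at least $\max_i|g_i|-\tau>0$. So Lemma~\ref{lem:bisect} applies with $\theta=g_i$ and gives
\[
|g_i-ab_i|\le\tau+\frac{a\delta}{4\sqrt n}\le\frac{\delta\|g\|}{2\sqrt n}.
\]
Hence $\|g-ab\|\le\delta\|g\|/2$. In particular $b\ne0$, and the triangle inequality gives
\[
\Big\|\frac b{\|b\|}-\frac g{\|g\|}\Big\|\le\frac{2\|g-ab\|}{\|g\|}\le\delta.\qedhere
\]
\end{proof}

\section{Comparisons Do Not Determine the Normalized Hessian}\label{app:example}

This example is not used in the proofs above. It explains why Theorem~\ref{thm:model} has a descent alternative. On $\R^3$, let
\[
F(x)=\sin x_1+\cos x_2-\cos x_3,
\qquad
f_\pm(x)=\arctan\big(F(x)\mp1\big).
\]
Both $f_+$ and $f_-$ are bounded and have bounded derivatives of each order. Both are strictly increasing functions of $F$, so they have the same comparison oracle. However,
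\[
\nabla f_\pm(0)=\tfrac12e_1,
\qquad
\nabla^2f_\pm(0)=\tfrac12\operatorname{diag}(\pm1,-1,1).
\]
The two normalized Hessians are at distance $2$. Hence no comparison algorithm estimates each of them to error less than $1$ with probability $2/3$.

For a common $L_2$ and small $\epsilon$, both functions satisfy the hypotheses $\|\nabla f_\pm(0)\|\ge\epsilon$ and $\|\nabla^2f_\pm(0)\|\ge\sqrt{L_2\epsilon}$ of \cite[Theorem 6]{Wang}. That statement therefore fails for small target errors. The two Hessians differ only in the entry along the gradient, which Theorem~\ref{thm:model} claims to recover only when the gradient step makes too little progress.

\end{document}
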